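# The Exact Cost of Stepsize Growth in Parameter-Free Extragradient Algorithms for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter-free extragradient algorithm PF-NE-EG of Shen and Kılınç-Karzan uses no line search and lets its stepsize grow by a factor $\lambda_t$ at iteration $t$. It was stated to have an $o(1/\sqrt T)$ last-iterate rate on Lipschitz monotone variational inequalities whenever $\lambda_t\to1$. We ask how the rate depends on the growth factors, and determine this dependence up to constants. With $P_t=\prod_{s<t}\lambda_s$, the worst-case residual tends to zero if and only if $\Gamma_T=P_T^2/(\sum_{t\le T}P_t^2)^{1/2}$ does, and it is then of order exactly $\Gamma_T$. For $\lambda_t=1+c/(t+1)$, the rate is $T^{c-1/2}$ when $c<1/2$, and there is no rate when $c\ge1/2$. For the factors used in the original experiments, the algorithm can diverge on a fixed one-dimensional convex problem. We then prove that any finite cap on the stepsize, chosen without knowledge of the problem, restores the $o(1/\sqrt T)$ rate for every sequence $\lambda_t\to1$. The proof rests on a new property of the projected extragradient method: an increase of the residual caused by overly long steps is completely undone by a bounded number of safe steps.

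## 1 Introduction

The extragradient method solves a monotone variational inequality (VI) when its stepsize is below the reciprocal of the Lipschitz constant. Adaptive variants replace this constant by difference quotients observed along the run. To benefit from flat regions, or to recover from a small initial stepsize, they must also let the stepsize increase.

Without a line search, an increase carries a risk. The difference quotients describe the previous step, so a step is found to be too long only after it has been taken. This matters most for the last iterate, whose analysis usually requires the residual to decrease at every step.

Shen and Kılınç-Karzan [2026] proposed the rule

$$\eta_{t+1}=\min\{\lambda_t\eta_t,\ \theta/L_t,\ \theta/\hat L_t\},$$

where $L_t$ and $\hat L_t$ are two difference quotients from step $t$. They require only $\lambda_t\ge1$ and $\lambda_t\to1$, and their experiments use $\lambda_t=1+1/\log(t+2)$. Their stated rate does not involve $\lambda_t$.

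In this paper, we ask what stepsize growth costs in the last iterate, and whether the cost can be avoided. We find that every non-summable amount of growth worsens the worst-case rate, and that the whole loss of order comes from the stepsizes being unbounded.

### 1.1 Related work

The extragradient method is due to Korpelevich [1976]. For a small constant stepsize, its $O(1/\sqrt T)$ last-iterate rate was proved by Golowich et al. [2020] under additional smoothness, by Gorbunov et al. [2022] without constraints, and by Cai et al. [2022] with constraints. See also Tran-Dinh [2023] and Upadhyaya et al. [2025]. Wu et al. [2026] obtain faster rates on biaffine problems with predetermined non-monotone stepsizes.

Adaptive methods without a line search treat growth in two main ways. The first is to forbid it or make it summable. Antonakopoulos [2024] proves a last-iterate rate with non-increasing stepsizes. Liu and Yang [2020] and, recently, Chu et al. [2026] allow summable increases. In this regime the stepsizes converge.

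The second way is to use a different iteration. The golden ratio algorithm aGRAAL [Malitsky, 2020] and the method adaFRB [Ou et al., 2026] allow geometric growth and need only local Lipschitz continuity. For general monotone problems, their rates concern averaged or best iterates. The cap on the stepsize of aGRAAL turned out to be unnecessary [Alacaoglu et al., 2023], in contrast with what we find here. For adaptive gradient descent, Malitsky and Mishchenko [2024] give a one-dimensional example of divergence when the growth restriction is removed altogether.

The closest result is Proposition 1 of Shen and Kılınç-Karzan [2026], which asserts an $o(1/\sqrt T)$ rate for all $\lambda_t\to1$. Its proof infers $\liminf_t\eta_{t+1}/\eta_t\ge1$ from $\inf_t\eta_t>0$. This is justified when $\sum_t(\lambda_t-1)<\infty$, because $\eta_t/P_t$ is non-increasing and $\eta_t$ then converges. In general the inference fails, and we show that the statement fails too. Our counterexamples do not concern the line-search variants in that paper.

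| Algorithm | Growth covered | Rate | Iterate |
|---|---|---|---|
| Adapt EG [Antonakopoulos, 2024] | none | $o(1/\sqrt T)$, gap | last |
| aGRAAL | geometric | $O(1/T)$, gap | ergodic |
| adaFRB | geometric | $O(1/\sqrt T)$, residual | best |
| PF-NE-EG, original argument | summable | $o(1/\sqrt T)$, residual | last |
| PF-NE-EG, Proposition 1 | $\Gamma_T\to0$ (necessary) | $\Theta(\Gamma_T)$, worst-case residual | last |
| PF-NE-EG with a cap, Proposition 4 | every $\lambda_t\to1$ | $o(1/\sqrt T)$, residual | last |

*Table 1: Adaptive methods without line search for Lipschitz monotone VIs.*

### 1.2 Contribution and outline

We prove the following.

(i) The worst-case residual of PF-NE-EG is $\Omega(\Gamma_T)$ for every sequence $\lambda_t\to1$, and $O(\Gamma_T)$ whenever $\Gamma_T\to0$ (Proposition 1). In particular, it is $O(1/\sqrt T)$ if and only if the growth is summable.

(ii) With $\lambda_t=1+1/\log(t+2)$, the algorithm can diverge for $F(z)=\min\{z,1\}$, with residual equal to one at every iteration (Proposition 2).

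(iii) For arbitrary stepsizes in a compact subset of $(0,\infty)$, a bounded number of safe steps repairs the damage done by a given number of unsafe ones (Proposition 3). The bound is independent of the dimension and the feasible set.

(iv) With any finite cap, PF-NE-EG has an $o(1/\sqrt T)$ last-iterate rate for every $\lambda_t\to1$ (Proposition 4). We know of no earlier valid proof of this rate for an extragradient rule with non-summable growth and no line search.

Section 2 fixes the setting. Section 3 develops estimates for single iterations, then proves (i) in Section 3.1, (ii) in Section 3.2, (iii) in Section 3.3 and (iv) in Section 3.4. Appendix A shows that (iv) fails for constant growth factors.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, and $(a)_+=\max\{a,0\}$. We write $\operatorname{Proj}_{\mathcal Z}$ for the projection onto $\mathcal Z$, and $\mathcal N_{\mathcal Z}(z)$ for the normal cone at $z$. We use the conventions $0/0=0$ and $\theta/0=+\infty$ for $\theta>0$.

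## 2 Preliminaries

### 2.1 Variational inequalities

Given a nonempty closed convex set $\mathcal Z\subset\mathbb R^d$ and $F:\mathcal Z\to\mathbb R^d$, we seek $z_*\in\mathcal Z$ with

$$\langle F(z_*),z-z_*\rangle\ge0\qquad\text{for all }z\in\mathcal Z.\tag{VI}$$

The following assumption is in force throughout.

**Assumption 1.** $F$ is monotone and $L$-Lipschitz, and (VI) has a solution $z_*$.

The solutions are the zeros of $A=F+\mathcal N_{\mathcal Z}$, which is maximal monotone [Rockafellar, 1970]. Hence, for every $z$ and $\eta>0$, there is a unique point $y=J_\eta(z)$ with $(z-y)/\eta\in A(y)$. Equivalently, $y=\operatorname{Proj}_{\mathcal Z}(z-\eta F(y))$.

### 2.2 Convergence metric

An extragradient step with stepsize $\eta_t>0$ is

$$w_t=\operatorname{Proj}_{\mathcal Z}(z_t-\eta_tF(z_t)),\qquad z_{t+1}=\operatorname{Proj}_{\mathcal Z}(z_t-\eta_tF(w_t)).\tag{1}$$

We put

$$p_t=\frac{z_t-w_t}{\eta_t},\qquad v_t=\frac{z_t-z_{t+1}}{\eta_t},\qquad f_t=w_t-z_{t+1}=\eta_t(v_t-p_t).$$

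The optimality conditions of the two projections read

$$p_t-F(z_t)\in\mathcal N_{\mathcal Z}(w_t),\qquad \xi_{t+1}:=v_t-F(w_t)\in\mathcal N_{\mathcal Z}(z_{t+1}).\tag{2}$$

**Definition 1** (Extragradient residual [Shen and Kılınç-Karzan, 2026]). For $t\ge1$, let $g_t=F(z_t)+\xi_t\in A(z_t)$. The residual is $\|g_t\|$, and we write $G_t=\|g_t\|^2$.

The residual dominates the tangent residual $\operatorname{dist}(0,A(z_t))$. Without constraints, both equal $\|F(z_t)\|$. Our negative results are unconstrained, so all our rates hold for both metrics.

## 3 Stepsize growth in the parameter-free extragradient algorithm

We study the following algorithm. The choice $\bar\eta=+\infty$ gives PF-NE-EG.

> **Algorithm 1** (PF-NE-EG with an optional cap)
>
> **Input:** $z_0\in\mathcal Z$, $\eta_0>0$, $\bar\eta\in[\eta_0,+\infty]$, $\theta\in(0,1)$, and $\lambda_t\ge1$ with $\lambda_t\to1$.
>
> **For** $t=0,1,2,\dots$
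>
> Step 1. Compute $w_t$ and $z_{t+1}$ by (1).
>
> Step 2. Compute $L_t=\dfrac{\|F(w_t)-F(z_t)\|}{\|w_t-z_t\|}$ and $\hat L_t=\dfrac{\|F(w_t)-F(z_{t+1})\|}{\|w_t-z_{t+1}\|}$.
>
> Step 3. Set $\eta_{t+1}=\min\{\lambda_t\eta_t,\ \theta/L_t,\ \theta/\hat L_t,\ \bar\eta\}$.

If $w_t=z_t$, then $z_t$ is a solution and the original algorithm stops. We let it continue, in which case all later residuals are zero. With $P_t=\prod_{s=0}^{t-1}\lambda_s$, induction gives

$$\underline\eta:=\min\{\eta_0,\theta/L\}\ \le\ \eta_t\ \le\ M_t:=\min\{\eta_0P_t,\bar\eta\}.$$

Let $\rho_t=\eta_t\max\{L_t,\hat L_t\}$. We call step $t$ *safe* if $\rho_t\le\sqrt\theta$, and *unsafe* otherwise. The letter $C$ denotes constants that depend only on $L,\eta_0,\bar\eta,\theta$ and the sequence $(\lambda_t)$.

The first two lemmas hold for arbitrary positive stepsizes and are essentially known. Lemma 1 is Korpelevich's inequality. Lemma 2 is the computation in [Shen and Kılınç-Karzan, 2026, Lemma 6], with an arbitrary point in place of $z_{t+1}$; see also [Cai et al., 2022; Tran-Dinh, 2023].

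**Lemma 1.** *For every solution $z_*$,*

$$\|z_{t+1}-z_*\|^2\le\|z_t-z_*\|^2-\|z_t-w_t\|^2-\|f_t\|^2+2\eta_tL_t\|z_t-w_t\|\|f_t\|.$$

*Proof.* By (2) and $\langle F(w_t),w_t-z_*\rangle\ge0$,

$$\langle v_t,z_{t+1}-z_*\rangle\ge-\langle F(w_t),f_t\rangle\ge-\langle F(w_t)-F(z_t)+p_t,f_t\rangle.$$

Insert this into $\|z_t-z_*\|^2-\|z_{t+1}-z_*\|^2=\|\eta_tp_t+f_t\|^2+2\eta_t\langle v_t,z_{t+1}-z_*\rangle$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $t\ge1$, $g'\in A(z')$ and $v=(z_t-z')/\eta_t$. Then*

$$G_t-\|g'\|^2+\|g'-v\|^2\ge\|g_t-p_t\|^2+\|p_t-v\|^2.$$

*Proof.* Monotonicity and (2) show that

$$\langle g'-F(z_t),z'-z_t\rangle,\qquad\langle g_t-F(z_t),z_t-w_t\rangle,\qquad\langle p_t-F(z_t),w_t-z'\rangle$$

are nonnegative. Adding them gives $-\langle g',v\rangle+\langle g_t,p_t\rangle+\langle p_t,v-p_t\rangle\ge0$. After expanding the squares, this is the claim. ∎

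Taking $(z',g')=(z_{t+1},g_{t+1})$ and using $g_{t+1}-v_t=F(z_{t+1})-F(w_t)$, we obtain

$$Q_t:=G_t-G_{t+1}+\|g_{t+1}-v_t\|^2\ge\|g_t-p_t\|^2+\|p_t-v_t\|^2,\tag{3}$$

$$\|g_{t+1}-v_t\|^2=\eta_t^2\hat L_t^2\|p_t-v_t\|^2\le\rho_t^2Q_t.\tag{4}$$

An unsafe step may raise the residual, but it also lowers the next stepsize. The next lemma identifies a combination of the two that contracts. Let $H_t=\eta_t^4G_t$, and let $\nu(s,t)$ be the number of unsafe steps among $s,\dots,t-1$.

**Lemma 3.** *For $1\le s\le t$, Algorithm 1 satisfies $\|p_t\|\le\|g_t\|$ and*

$$H_t\le\theta^{2\nu(s,t)}(P_t/P_s)^4H_s.$$

*Proof.* Since $z_t=\operatorname{Proj}_{\mathcal Z}(z_t+\eta_t\xi_t)$, nonexpansiveness of the projection gives $\|p_t\|\le\|g_t\|$. It also gives

$$\|p_t-v_t\|\le\|F(w_t)-F(z_t)\|\le\rho_t\|g_t\|.$$

By (3) and (4), $G_{t+1}\le G_t+(\rho_t^2-1)\|p_t-v_t\|^2$. Therefore $G_{t+1}\le\max\{1,\rho_t\}^4G_t$.

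At a safe step this yields $H_{t+1}\le\lambda_t^4H_t$. At an unsafe step, $\eta_{t+1}\le\theta\eta_t/\rho_t$ implies

$$\eta_{t+1}\max\{1,\rho_t\}\le\sqrt\theta\,\eta_t,\tag{5}$$

so $H_{t+1}\le\theta^2H_t$. Multiplying these bounds proves the lemma. ∎

We can now charge each unsafe step to the progress made before it. Define

$$\gamma_t=\frac{P_t^4}{\sum_{s=1}^tP_s^4M_s^{-2}}.$$

**Lemma 4.** *Suppose $\gamma_t\to0$, and let $D=\|z_0-z_*\|$. Then the iterates of Algorithm 1 converge to a solution, and*

$$\sum_{t\ge1}G_t\le CD^2,\qquad G_T\le CD^2\gamma_T,\qquad G_T=o(\gamma_T).$$

*Proof.* Put $a_t=\eta_t^2G_t$ and $V_t=\|z_t-z_*\|^2$. Lemma 3 and $H_s\le M_s^2a_s$ give

$$H_t\,P_s^4M_s^{-2}\le P_t^4\,\theta^{2\nu(s,t)}a_s\qquad(1\le s\le t).\tag{6}$$

Summing over $s$, we get

$$H_t\le\gamma_t\sum_{s=1}^t\theta^{2\nu(s,t)}a_s.\tag{7}$$

At a safe step, $\eta_t\|g_{t+1}\|\le\|z_t-w_t\|+2\|f_t\|$. Lemma 1 then gives

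$$V_t-V_{t+1}\ge\tfrac15(1-\sqrt\theta)\,\eta_t^2G_{t+1}\ge\beta a_{t+1},\qquad\beta:=\frac{1-\sqrt\theta}{5\sup_s\lambda_s^2}.$$

At an unsafe step $t\ge1$, Lemmas 1 and 3 give

$$V_{t+1}\le V_t+\eta_t^2L^2\|z_t-w_t\|^2\le V_t+L^2H_t,\qquad a_{t+1}\le\underline\eta^{-2}H_t.$$

With $B=L^2+\underline\eta^{-2}$, summation yields

$$\beta\sum_{t=1}^{T+1}a_t\le a_1+V_1+B\sum_{\substack{1\le t\le T\\ t\text{ unsafe}}}H_t.\tag{8}$$

Choose $t_0$ such that $B\gamma_t\le\beta(1-\theta^2)/2$ for all $t\ge t_0$. For fixed $s$, the integers $\nu(s,t)$ are distinct as $t\ge s$ runs over the unsafe steps. Thus (7) implies

$$B\sum_{\substack{t_0\le t\le T\\ t\text{ unsafe}}}H_t\le\frac\beta2\sum_{s=1}^Ta_s,\tag{9}$$

and these terms can be absorbed in the left side of (8). For $t<t_0$ we use $H_t\le P_t^4H_1$.

It remains to bound the initial terms. Since $z_*=\operatorname{Proj}_{\mathcal Z}(z_*-\eta_0F(z_*))$, we have $\|w_0-z_*\|\le(1+\eta_0L)D$ and $\|z_1-z_*\|\le D+\eta_0L\|w_0-z_*\|$. Also $\|g_1\|\le\|v_0\|+L\|f_0\|$. Hence $a_1,V_1,H_1\le CD^2$, and so $\sum_ta_t\le CD^2$.

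The first two bounds now follow from $\eta_t\ge\underline\eta$ and (7). For the third, sum (6) with $t=T$ over $s_0\le s\le T$. Since $\sum_sP_s^4M_s^{-2}=\infty$, we get $\limsup_TH_T/\gamma_T\le\sum_{s\ge s_0}a_s$. Then let $s_0\to\infty$.

Finally, (9) shows that the increases of $V_t$ are summable, so $\|z_t-z_*\|$ converges for every solution $z_*$. Since $g_t\to0$ and $A$ has a closed graph, every cluster point is a solution. Hence the whole sequence converges. ∎

### 3.1 No cap: the exact worst-case rate

Let $\bar\eta=+\infty$, and fix $L,\eta_0,\theta$ and $(\lambda_t)$. Let $\mathcal R_T$ be the supremum of $\|g_T\|$ over all dimensions, all problems satisfying Assumption 1, and all $z_0$ with $\|z_0-z_*\|\le1$. Define

$$\Gamma_T=\frac{P_T^2}{\big(\sum_{t=1}^TP_t^2\big)^{1/2}}.$$

Since $\gamma_T=\eta_0^2\Gamma_T^2$, Lemma 4 gives an upper bound on $\mathcal R_T$. To match it, we use rotations so slow that the stepsize grows at the full permitted rate. We then add a steep term in a half-space that the last look-ahead point is the first to enter.

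**Proposition 1.** *Let $\bar\eta=+\infty$.*

*(a) For all sufficiently large $T$, we have $\mathcal R_T\ge10^{-4}\,\theta\eta_0L^2\,\Gamma_T$. This holds already for unconstrained convex-concave saddle-point problems.*

*(b) If $\Gamma_T\to0$, then $\mathcal R_T\le C\,\Gamma_T$ for all $T\ge1$. Moreover, on each problem the iterates converge to a solution and $\|g_T\|=o(\Gamma_T)$.*

*Proof.* Part (b) is Lemma 4. For (a), put $N=T-1$ and

$$h_t=\eta_0P_t,\qquad\varepsilon=\frac\theta{50},\qquad\omega=\varepsilon\Big(\sum_{t=0}^Nh_t^2\Big)^{-1/2},\qquad\alpha_t=\omega h_t.$$

The $\alpha_t$ are non-decreasing, and $\sum_{t=0}^N\alpha_t^2=\varepsilon^2$. Take $T$ so large that $\omega\le L/3$ and $\lambda_N^2\le10/9$. Since $h_N^2\omega\ge\varepsilon\eta_0\Gamma_T/\lambda_N^2$, it suffices to find a problem with

$$\|g_T\|\ge L^2h_N^2\omega/180.\tag{10}$$

If $L_t,\hat L_t\le\omega$ for all $t<N$, then $\eta_t=h_t$ for all $t\le N$, because $\alpha_t\le\theta$.

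Suppose first that $h_NL<3$. Take $F(x)=\mathrm i\omega x$ on $\mathbb C\cong\mathbb R^2$ and $|z_0|=1$. Then $\|g_T\|^2=\omega^2\prod_{t\le N}(1-\alpha_t^2+\alpha_t^4)\ge\omega^2/4$, which implies (10). From now on, assume $h_NL\ge3$.

*The slow trajectory.* Let $s_t=\pi/2+\sum_{r=t}^{N-1}\alpha_r$ for $0\le t\le N$. On $\mathbb C^k\cong\mathbb R^{2k}$ with its real inner product, let

$$S=\operatorname{Diag}(\mathrm ij/k)_{j=1}^k,\qquad\mathbf n=k^{-1/2}(1,\dots,1).$$

The function $\langle\mathbf n,e^{sS}\mathbf n\rangle=\frac1k\sum_j\cos(js/k)$ is a Riemann sum for $\psi(s)=\sin(s)/s$. Choose $k$ so that this function and its derivative are within $\varepsilon^2/2$ of $\psi$ and $\psi'$ on $[0,s_0]$. Define

$$x_0=e^{s_0S}\mathbf n,\qquad\hat x_t=(I-\alpha_tS)x_t,\qquad x_{t+1}=(I-\alpha_tS+\alpha_t^2S^2)x_t.$$

For $0\le a\le1$, we have $|1-\mathrm ia-a^2|\le1$ and $|1-\mathrm ia-a^2-e^{-\mathrm ia}|\le\frac32a^2$. Hence $\|x_t\|\le1$ and $\|x_t-e^{s_tS}\mathbf n\|\le\frac32\varepsilon^2$ for $t\le N$. With $\ell_t=\langle\mathbf n,x_t\rangle$, it follows that for $t\le N$,

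$$|\ell_t-\psi(s_t)|\le2\varepsilon^2,\qquad|\langle\mathbf n,Sx_t\rangle-\psi'(s_t)|\le2\varepsilon^2,\qquad|\langle\mathbf n,\hat x_t\rangle-\ell_{t+1}|\le\alpha_t^2.$$

On $[\pi/2,\pi]$ we have $-\psi'(s)=(\sin s-s\cos s)/s^2\ge\pi^{-2}$, and $\pi^{-2}-2\varepsilon^2>1/10$. So if $s_t\le\pi$, then $\langle\mathbf n,\hat x_t\rangle\ge\ell_t+\alpha_t/10$ and $\ell_{t+1}\ge\ell_t$. If $s_t>\pi$, then

$$\ell_t\le1/\pi+2\varepsilon^2<2/\pi-2\varepsilon^2\le\ell_N.$$

Thus $\ell_t\le\ell_N$ for all $t\le N$. Setting $b=\ell_N+\alpha_N^2>0$, we obtain

$$\ell_t\le b\ \ (t\le N),\qquad\langle\mathbf n,\hat x_t\rangle\le b\ \ (t<N),\qquad\delta:=\langle\mathbf n,\hat x_N\rangle-b\ge\frac{\alpha_N}{20}.\tag{11}$$

*The operator.* On $\mathbb C^k\times\mathbb R$, let

$$F(x,y)=\Big(\omega Sx,\ \tfrac L3y\Big)+\tfrac L3\big(\langle\mathbf n,x\rangle+y-b\big)_+(\mathbf n,1).$$

This operator is monotone and $L$-Lipschitz, and $F(0)=0$. It is the saddle operator of a function that is convex in $(\operatorname{Re}x,y)$ and linear in $\operatorname{Im}x$.

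Start at the unit vector $z_0=(x_0,0)$. By (11) and induction, $\eta_t=h_t$, $z_t=(x_t,0)$ and $w_t=(\hat x_t,0)$ for all $t\le N$. Consequently,

$$z_T=(x_{N+1},0)-\tfrac13h_NL\delta\,(\mathbf n,1).$$

At $z_T$, the argument of $(\cdot)_+$ is at most $\delta+\alpha_N^2-\frac23h_NL\delta\le\alpha_N^2-\delta\le0$. The last coordinate of $F(z_T)$ is therefore $-h_NL^2\delta/9$. Together with (11), this proves (10). ∎

**Remark 1.** We have $P_T/\sqrt T\le\Gamma_T\le P_T^2/\sqrt T$. Proposition 1 therefore has the following consequences.

- $\mathcal R_T=O(1/\sqrt T)$ if and only if $\sum_t(\lambda_t-1)<\infty$.
- For $\lambda_t=1+c/(t+1)$, we have $\Gamma_T=\Theta(T^{c-1/2})$. So $\mathcal R_T=\Theta(T^{c-1/2})$ for $0\le c<1/2$, and $\mathcal R_T\not\to0$ for $c\ge1/2$.
- For $\lambda_t=1+1/\log(t+2)$, we have $\mathcal R_T\ge\exp\big((1-o(1))\,T/\log T\big)$.

### 3.2 No cap: divergence on a fixed problem

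The problem in Proposition 1(a), including its dimension, depends on $T$. It therefore leaves open whether the algorithm converges on each fixed problem. We now show that it need not, for a class of growth factors containing $1+1/\log(t+2)$. The operator is the derivative of a one-sided Huber function.

**Proposition 2.** *Let $\bar\eta=+\infty$, and suppose that $\lambda_t\ge1+(t+1)^{-1/4}$ for all large $t$. Let $\mathcal Z=\mathbb R$ and $F(z)=\min\{z,1\}$. For every $\theta$ and $\eta_0$, there is a starting point for which $F(z_t)=1$ for all $t$ and $\sup_tz_t=+\infty$.*

*Proof.* Write $x_t=z_t-1$. We use two kinds of steps, both of which keep $x_t\ge0$.

A *glide* occurs if $x_t\ge\eta_t$. Then $L_t=\hat L_t=0$, so $x_{t+1}=x_t-\eta_t$ and $\eta_{t+1}=\lambda_t\eta_t$.

A *bounce* with parameters $h\ge2$ and $u\in[\frac12,1]$ occurs if $\eta_t=h$ and $x_t=(1-u)h$. Then $w_t=1-uh$, and direct computation gives

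$$x_{t+1}=uh(h-1),\qquad L_t=u,\qquad\hat L_t=1/h,\qquad\eta_{t+1}=\theta/u.\tag{12}$$

We construct times $t_1<t_2<\cdots$ and nested nonempty compact intervals $I_k$ of starting points with the following properties.

1. For $z_0\in I_k$, steps $t_1,\dots,t_k$ are bounces, and all other steps before $t_k$ are glides.
2. The parameters $h_k,u_k$ of the $k$th bounce are continuous on $I_k$. They are both non-decreasing or both non-increasing, and $u_k(I_k)=[\frac12,1]$.
3. The minimum $y_k$ over $I_k$ of $Y_k:=u_k^2h_k(h_k-1)/\theta$ is at least $t_k+1$.

Choose $t_1$ large, so that in particular $1+(t+1)^{-1/4}\le\lambda_t\le\frac32$ for $t\ge t_1$. Let $h_1=\eta_0P_{t_1}$, and let $I_1$ consist of the points with $x_0=\eta_0\sum_{t<t_1}P_t+(1-u)h_1$ for some $u\in[\frac12,1]$. Since $P_t$ grows faster than any polynomial, the three properties hold for $k=1$.

Suppose they hold for $k$. By property 2, $Y_k$ is continuous and monotone, and its range contains $[y_k,4y_k]$. Put $\pi_t=P_t/P_{t_k+1}$ and $\Sigma_t=\sum_{s=t_k+1}^t\pi_s$. By (12), as long as only glides follow the $k$th bounce,

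$$\eta_t=\theta\pi_t/u_k,\qquad x_t=\theta(Y_k-\Sigma_{t-1})/u_k.$$

Let $\tau=t_{k+1}$ be the first index with $\Sigma_{\tau-1}\ge y_k$. Two applications of $\Sigma_{t+1}\le\frac32\Sigma_t+1$ give $\Sigma_\tau\le4y_k$. Define

$$I_{k+1}=\{z_0\in I_k:\ \Sigma_{\tau-1}\le Y_k\le\Sigma_{\tau-1}+\pi_\tau/2\}.$$

On this interval, the steps strictly between $t_k$ and $\tau$ are glides, and step $\tau$ has parameters

$$h_{k+1}=\theta\pi_\tau/u_k,\qquad u_{k+1}=1-(Y_k-\Sigma_{\tau-1})/\pi_\tau.$$

These satisfy property 2. Moreover, $\tau+1\le t_k+1+\Sigma_\tau\le5y_k$, so

$$\pi_\tau\ge\sum_{s=t_k+1}^{\tau-1}(\lambda_s-1)\pi_s\ge(5y_k)^{-1/4}y_k.$$

Recall that $y_k>t_1$. If $t_1$ is large enough in terms of $\theta$, then $h_{k+1}\ge\theta\pi_\tau\ge2$ and

$$y_{k+1}\ge\frac{\theta\pi_\tau^2}{8}\ge\frac{\theta y_k^{3/2}}{8\sqrt5}\ge5y_k\ge\tau+1.$$

This completes the induction. For $z_0\in\bigcap_kI_k$, we have $z_t\ge1$ for all $t$, and $x_{t_k+1}\ge\theta y_k\to\infty$. ∎

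In this example, the best iterate and every average of the $z_t$ also stay at distance at least one from the unique solution.

### 3.3 Bounded stepsizes: recovery from unsafe steps

With a finite cap, Lemma 4 gives convergence, but with a poor rate. For $\lambda_t=1+1/\log(t+2)$, it yields only $\|g_T\|=o(1/\sqrt{\log T})$. To do better, we must show that the increases of the residual at unsafe steps do not accumulate.

In this subsection, the stepsizes in (1) are arbitrary numbers satisfying

$$\kappa^{-1}\le\eta_tL\le\kappa,\qquad\text{where }\kappa\ge2.\tag{13}$$

Replacing $(F,\eta_t)$ by $(F/L,L\eta_t)$, we assume $L=1$ in the lemmas and proofs. We write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$. By (3) and (4), each of

$$\|g_t-p_t\|^2,\qquad\|p_t-v_t\|^2,\qquad\|v_t-g_{t+1}\|^2,\qquad\|f_t\|^2\tag{14}$$

is $\lesssim Q_t$.

The first observation is that a step can do harm only if the exact proximal step would have made comparable progress. Define

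$$\hat y_t=J_{\eta_t}(z_t),\qquad\hat u_t=(z_t-\hat y_t)/\eta_t\in A(\hat y_t),\qquad\Delta_t=G_t-\|\hat u_t\|^2.$$

**Lemma 5.** *For $t\ge1$, we have $\Delta_t\ge0$, and both $\|z_{t+1}-\hat y_t\|^2$ and $\|g_{t+1}-v_t\|^2$ are at most $\kappa^6\Delta_t$.*

*Proof.* Lemma 2 with $(z',g')=(\hat y_t,\hat u_t)$ gives $\Delta_t\ge\|p_t-\hat u_t\|^2$. Thus $\|w_t-\hat y_t\|\le\kappa\sqrt{\Delta_t}$. By nonexpansiveness of the projection,

$$\|z_{t+1}-\hat y_t\|\le\eta_t\|F(w_t)-F(\hat y_t)\|\le\kappa^2\sqrt{\Delta_t}.$$

Finally, $\|g_{t+1}-v_t\|\le\|f_t\|\le(\kappa+\kappa^2)\sqrt{\Delta_t}\le\kappa^3\sqrt{\Delta_t}$. ∎

After a harmful step, then, the iterate lies near a point with a smaller residual than before. We will show that later iterates inherit this smaller residual, by comparing them with an exact proximal trajectory.

The comparison uses the view of (1) as an inexact proximal step [Monteiro and Svaiter, 2010]. Let $\epsilon_t=-\langle\xi_{t+1},f_t\rangle\ge0$. Then

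$$\langle v_t-u,w_t-y\rangle\ge-\epsilon_t\qquad\text{whenever }u\in A(y).\tag{15}$$

Indeed, $\langle F(w_t)-u,w_t-y\rangle\ge0$, and $\langle\xi_{t+1},w_t-y\rangle\ge\langle\xi_{t+1},f_t\rangle$.

The error $\epsilon_t$ vanishes without constraints. In general it appears to be of first order in $f_t$. Using two consecutive steps, we obtain a second-order bound.

**Lemma 6.** *For $t\ge2$, we have $\epsilon_t\lesssim Q_{t-1}+Q_t$.*

*Proof.* Put $Q=Q_{t-1}+Q_t$, $\alpha=\eta_t/(\eta_{t-1}+\eta_t)$, $\beta=1-\alpha$, and $q=\alpha z_{t-1}+\beta w_t\in\mathcal Z$. Then

$$q-z_{t-1}=\beta(f_t+z_{t+1}-z_{t-1}),\qquad q-z_{t+1}=\alpha(z_{t-1}-z_{t+1})+\beta f_t.$$

Monotonicity and (2) give

$$\langle g_{t-1},q-z_{t-1}\rangle\le\langle F(q),q-z_{t-1}\rangle,$$

$$\langle g_{t+1},q-z_{t+1}\rangle\le\langle F(q),q-z_{t+1}\rangle-\beta\epsilon_t.$$

Multiply the first inequality by $\alpha/\beta$ and add the second. Using also $\langle p_t-F(z_t),f_t\rangle\ge0$, we get

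$$\beta\epsilon_t\le\big\langle F(q)-F(z_t)+p_t-\alpha g_{t-1}-\beta g_{t+1},\,f_t\big\rangle+\alpha\langle g_{t-1}-g_{t+1},z_{t-1}-z_{t+1}\rangle.$$

By (14), any two of $g_{t-1},p_{t-1},v_{t-1},g_t,p_t,v_t,g_{t+1}$ are at distance $\lesssim\sqrt Q$. Since $q-z_t=\beta\eta_t(v_{t-1}-p_t)$, the first inner product is $\lesssim Q$.

For the second, write $z_{t-1}-z_{t+1}=\eta_{t-1}v_{t-1}+\eta_tv_t$. For $v\in\{v_{t-1},v_t\}$,

$$2\langle g_{t-1}-g_{t+1},v\rangle\le G_{t-1}-G_{t+1}+\|g_{t+1}-v\|^2\lesssim Q,$$

because $G_{t-1}-G_{t+1}\le Q$. As $1/\beta\le1+\kappa^2$, the lemma follows. ∎

The next lemma is the main estimate. Its error is quadratic in the initial distance and has no term proportional to $\|u\|$. This is what allows the error to be compared with $\Delta_t$, however small $\Delta_t$ is.

**Lemma 7.** *Let $r,n\ge1$ and $u\in A(y)$, and put $E=\|z_{r+1}-y\|^2+\sum_{t=r}^{r+n+1}Q_t$. Then*

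$$\min_{r+3\le t\le r+n+2}G_t-\|u\|^2\lesssim E/n.$$

*Proof.* Throughout, $t$ ranges over $r+1,\dots,r+n$. Define the proximal trajectory

$$y_{r+1}=y,\quad u_r=u,\qquad y_{t+1}=J_{\eta_t}(y_t),\quad u_t=(y_t-y_{t+1})/\eta_t\in A(y_{t+1}),$$

and put $b_t=\|u_t-u_{t-1}\|$. Monotonicity gives $\langle u_{t-1}-u_t,u_t\rangle\ge0$, and hence the classical inequality

$$\|u_t\|^2\le\|u_{t-1}\|^2-b_t^2.\tag{16}$$

*Step 1: the trajectories stay close.* Put $d_t=z_t-y_t$ and

$$\chi_t=\langle v_t-u_t,w_t-y_{t+1}\rangle+\epsilon_t,$$

which is nonnegative by (15). Since $d_t=d_{t+1}+\eta_t(v_t-u_t)$ and $w_t-y_{t+1}=d_{t+1}+f_t$,

$$\begin{aligned}\|d_t\|^2-\|d_{t+1}\|^2&=\eta_t^2\|v_t-u_t\|^2+2\eta_t\big(\chi_t-\epsilon_t-\langle v_t-u_t,f_t\rangle\big)\\&\ge\tfrac12\eta_t^2\|v_t-u_t\|^2+2\eta_t\chi_t-2\eta_t\epsilon_t-2\|f_t\|^2.\end{aligned}$$

Summing, and using (14) and Lemma 6, we obtain

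$$\sum_t\big(\|v_t-u_t\|^2+\chi_t\big)\lesssim E,\qquad R:=\max_t\frac{\|w_t-y_{t+1}\|}{\eta_t}\lesssim\sqrt E.\tag{17}$$

*Step 2: a comparison shifted by one step.* Apply (15) to $(y_t,u_{t-1})$. Since $w_t-y_t=w_t-y_{t+1}-\eta_tu_t$, this gives

$$\eta_t\langle v_t-u_{t-1},u_t\rangle\le\chi_t+\langle u_t-u_{t-1},w_t-y_{t+1}\rangle\le\chi_t+\eta_tRb_t.$$

Now $2\langle v_t-u_{t-1},u_t\rangle=\|v_t\|^2-\|v_t-u_t\|^2-\|u_{t-1}\|^2+b_t^2$. Together with (16), this yields

$$\|v_t\|^2\le\|u\|^2-\sum_{i=r+1}^tb_i^2+2Rb_t+\|v_t-u_t\|^2+\frac{2\chi_t}{\eta_t}.\tag{18}$$

*Step 3: from $v_t$ to the residual.* Write $w_t-z_{t+2}=\eta_{t+1}(g_{t+2}+q_t)$, where $q_t=f_t/\eta_{t+1}+v_{t+1}-g_{t+2}$. By (14), $\|q_t\|^2\lesssim Q_t+Q_{t+1}$. Applying (15) to $(z_{t+2},g_{t+2})$ gives

$$-\frac{2\epsilon_t}{\eta_{t+1}}\le2\langle v_t-g_{t+2},g_{t+2}+q_t\rangle\le\|v_t\|^2-G_{t+2}+\|q_t\|^2.$$

Combining this with (17), (18) and Lemma 6, we find numbers $e_t\ge0$ with $\sum_te_t\lesssim E$ such that

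$$G_{t+2}-\|u\|^2\le-\sum_{i=r+1}^tb_i^2+2Rb_t+e_t.\tag{19}$$

*Step 4: averaging.* Multiply (19) by $\phi_t=r+n+1-t$ and sum over $t$. Since $\sum_{t\ge i}\phi_t\ge\phi_i^2/2$, the terms containing $b_i$ contribute at most $-\frac12\phi_i^2b_i^2+2R\phi_ib_i\le2R^2$. Therefore

$$\frac{n(n+1)}2\min_t\big(G_{t+2}-\|u\|^2\big)\le2nR^2+n\sum_te_t\lesssim nE.\qquad∎$$

We can now prove that the residual returns to its earlier level with no loss at all.

**Proposition 3.** *There is an absolute constant $c$ with the following property. Consider the iteration (1) with stepsizes satisfying (13), and let $1\le s\le s'$. Suppose that at most $m$ of the steps $s,\dots,s'$ are unsafe and that the last $K$ of these steps are safe, where*

$$K\ge\kappa^{c(m+1)}/(1-\theta).$$

*Then $G_t\le G_s$ for some $t$ with $s<t\le s'+1$.*

*Proof.* Suppose instead that $G_t>G_s$ for all such $t$. By (3), (4) and Lemma 5,

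$$0\le(1-\theta)Q_t\le G_t-G_{t+1}+\begin{cases}0,&t\text{ safe},\\ \kappa^6\Delta_t,&t\text{ unsafe}.\end{cases}\tag{20}$$

In particular, step $s$ is unsafe. Among the unsafe steps in $[s,s']$, let $r$ minimize $\|\hat u_r\|$. Put $\mu=\|\hat u_r\|^2$ and $\delta=G_s-\mu$, so that $\delta\ge\Delta_s\ge0$.

Each of these unsafe steps has $\Delta_t\le G_t-\mu$. By (20), the quantity $G_t-\mu$ grows by a factor of at most $1+\kappa^6$ at an unsafe step, and does not grow at a safe step. Hence the $i$th unsafe step has $\Delta_t\le(1+\kappa^6)^{i-1}\delta$. Summing (20), and using $G_{s'+1}>G_s$ and Lemma 5, we get

$$(1-\theta)\sum_{t=s}^{s'}Q_t\le(1+\kappa^6)^m\delta,\qquad\|z_{r+1}-\hat y_r\|^2\le(1+\kappa^6)^m\delta.$$

Apply Lemma 7 with $(y,u)=(\hat y_r,\hat u_r)$ and $n=s'-r-1\ge K-1$. It provides an index $t\in(s,s'+1]$ with

$$G_t-\mu\lesssim\frac{(1+\kappa^6)^m}{(1-\theta)(K-1)}\,\delta.$$

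If $c$ is large enough, this gives $G_t\le\mu+\delta=G_s$, a contradiction. ∎

**Remark 2.** Take $m=1$ and $\theta=1/4$. Since safe steps do not increase the residual, a step of length $\kappa/L$ followed by $\kappa^{O(1)}$ steps of length $1/(2L)$ never increases it. A polynomial number of steps is necessary. For $F(x)=2\mathrm iLx/\kappa$ on $\mathbb C$, the long step multiplies $G_t$ by $13$, and each later step multiplies it by at least $1-\kappa^{-2}$.

### 3.4 An arbitrary cap: the $o(1/\sqrt T)$ rate

Every unsafe step of Algorithm 1 lowers the stepsize by a fixed factor. Under a cap, and with $\lambda_t\to1$, such steps must become sparse, so Proposition 3 applies.

**Proposition 4.** *Let $\bar\eta<+\infty$. For every sequence $\lambda_t\ge1$ with $\lambda_t\to1$, the iterates of Algorithm 1 converge to a solution, and*

$$\|g_T\|\le\frac{C\,\|z_0-z_*\|}{\sqrt T}\quad\text{for all }T\ge1,\qquad\|g_T\|=o(1/\sqrt T).$$

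*Proof.* The bounds (13) hold with $\kappa=\max\{2,\bar\eta L,1/(\underline\eta L)\}$. Put

$$m=\left\lceil\frac{2\log(2\kappa^2)}{\log(1/\theta)}\right\rceil,\qquad K=\left\lceil\frac{\kappa^{c(m+1)}}{1-\theta}\right\rceil,\qquad N=(m+1)K.$$

Choose $t_0\ge1$ such that $\lambda_t^N\le2$ for all $t\ge t_0$.

Let $s\ge t_0$. By (5), $\eta_{s+N}\le2\theta^{\nu(s,s+N)/2}\eta_s$, so (13) forces $\nu(s,s+N)\le m$. Split the steps $s,\dots,s+N-1$ into $m+1$ consecutive blocks of length $K$. One block consists of safe steps only. By Proposition 3, there is $t\in(s,s+N]$ with $G_t\le G_s$.

Now let $T\ge s\ge t_0$, and let $t$ be the largest index in $[s,T]$ with $G_t\le G_s$. Applying the previous paragraph at $t$ shows that $T-t<N$. Lemma 3 then gives $H_T\le16H_t$, and therefore

$$G_T\le16\kappa^8G_s\qquad(T\ge s\ge t_0).$$

For $T\ge2t_0$, averaging over $s\in[T/2,T]$ yields

$$TG_T\le32\kappa^8\sum_{s\ge T/2}G_s.\tag{21}$$

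Since $\lambda_t\to1$, we have $\gamma_t\le\bar\eta^2/\sum_{s=1}^t(P_s/P_t)^4\to0$. By Lemma 4, the iterates converge to a solution and $\sum_sG_s\le C\|z_0-z_*\|^2$. Both rates follow from (21), with $TG_T\le2t_0\sum_sG_s$ covering $T<2t_0$. ∎

No relation between $\bar\eta$ and $L$ is required, so the capped algorithm is still parameter-free, and it needs no extra operator evaluations. The constant $C$ is independent of the dimension, but our bound on it is very large when $\bar\eta L$ is large and $\lambda_t$ decays slowly.

**Remark 3.** A run of the original algorithm with bounded stepsizes is also a run with the cap $\bar\eta=\sup_t\eta_t$, so it has the rate $o(1/\sqrt T)$. This applies whenever $\|F(z)-F(z')\|\ge\mu\|z-z'\|$ on $\mathcal Z$ for some $\mu>0$, because then $\eta_t\le\max\{\eta_0,\theta/\mu\}$ until a solution is reached. Examples are strongly monotone operators, matrix games with an invertible payoff matrix, and the LASSO operator of Shen and Kılınç-Karzan [2026], whose linear part is invertible. On these problems their stated rate holds, with their growth factors and without a cap.

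## A Constant growth factors

The condition $\lambda_t\to1$ in Proposition 4 cannot be replaced by a constant factor greater than one, however close to one it is.

**Lemma 8.** *Let $\lambda_t\equiv\lambda>1$, and let $h\ge2$ be an even integer with $\theta\lambda^{h/2}\ge h$. For $F(z)=\min\{z,1\}$ on $\mathbb R$ and $\eta_0=\bar\eta=h$, the iteration of Algorithm 1 has a periodic orbit on which $F(z_t)=1$.*

*Proof.* We use the notation of Proposition 2. For $u\in[\frac12,1]$, put

$$W(u)=\sum_{t=1}^h\min\{h,\theta\lambda^{t-1}/u\}.$$

The last $h/2$ terms equal $h$, so $h^2/2\le W(u)\le h^2$. By continuity, $W(u)=uh^2$ for some $u\in[\frac12,1]$.

Start at $x_0=(1-u)h$. Step $0$ is a bounce, and (12) gives $x_1=uh(h-1)$. While the iterates glide, the stepsizes are the successive terms of $W(u)$. The first $h-1$ terms sum to $uh^2-h=x_1-x_0\le x_1$. Hence steps $1,\dots,h-1$ are glides, and $(x_h,\eta_h)=(x_0,\eta_0)$. ∎
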